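# The Optimal Rate of High-Dimensional Strongly Convex Distributed Optimization with Arbitrary Subexponential Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $m$ agents minimizes a sum of private strongly convex and smooth costs on $\mathbb R^d$, possibly together with a convex regularizer held by one agent. Each agent knows its own cost completely, computes without limit, and emits $b$ arbitrary bits per round. For every fixed connected graph and condition number $\kappa>1$, we determine the best worst-case linear rate as $d\to\infty$. It tends to $1$ if $b/d\to0$, and to $0$ if $(\log b)/d\to\infty$. Whenever $b/d\to\infty$ and $(\log b)/d\to0$, it tends to a single number $\rho_\star$, the feasibility threshold of a semidefinite program. The lower bound needs no span or oracle assumption, holds for all horizons in any sufficiently large fixed dimension, and covers protocols that transmit entire Hessians. Its instances are not quadratic, and no uniform bound on third derivatives is assumed. With a regularizer at agent $l$, we obtain $\rho_\star=e^{-\theta}$, where $\frac1m\sum_i\sinh^2(\theta\,\mathrm{dist}(i,l))=\frac1{\kappa-1}$. This rate is attained by a delayed ADMM in which every agent at least two hops from $l$ evaluates one gradient per round.

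## I. INTRODUCTION

Estimation, control and learning tasks are often solved by processors that each hold part of the data and for which communication is the scarcest resource. Many such tasks take the form

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \Big\{\sum_{i=1}^m f^i(x)+g(x)\Big\},\tag{1}$$

where $f^i$ is a smooth and strongly convex cost known only to agent $i$, and $g$ is a convex regularizer. The agents are the vertices of a graph, and information travels one hop per round.

For $g=0$, accelerated first order methods reach accuracy $\varepsilon$ in $O(\sqrt{\kappa/\mathrm{gap}}\,\log(1/\varepsilon))$ rounds, where $\kappa$ is the condition number and $\mathrm{gap}$ is the spectral gap of the network [3], [4]. Linear convergence survives a common regularizer, but in general not several private ones [5]. Second order methods try to do better by estimating curvature [6] or by exchanging Hessians [7]. Li et al. [1], [2] assign $g$ to a single agent and replace the subproblem of the Alternating Direction Method of Multipliers (ADMM) by a BFGS step. Their analysis treats exact ADMM as the benchmark. We ask what the true benchmark is: how fast can a network solve (1) if local computation is free and messages may carry curvature, or anything else?

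The standard lower bounds do not answer this question. The multi-round bounds of [3], [8] confine the iterates to the span of locally generated vectors, which excludes sending a matrix. They also fix the exponent only up to a constant factor. The information-theoretic bounds of [9], [10] allow arbitrary messages, but they count bits and say little about rounds once a message can hold many vectors. Exact rates are available for a single function with a gradient oracle [11] and for particular algorithms [12], [13]. Methods from robust control certify and synthesize algorithms, also under delays [14]–[16], but give no lower bounds against arbitrary protocols.

**Contributions**: Throughout, the graph and the curvature bounds are fixed and known to the agents, and all rates are worst-case. (i) For every connected graph we identify a rate $\rho_\star$ with the following property. For each $\rho<\rho_\star$ there is $c>0$ such that, in every dimension $d\ge1/c$, no randomized protocol with $e^{cd}$ bits per message converges faster than $\rho$. The proof hides the minimizer in convex functions built from trees of false histories. (ii) Every rate $\rho>\rho_\star$ is attained with $O(d)$ bits per message. Thus, as $d\to\infty$, all message lengths between linear and exponential give the same optimal rate. We show that this fails beyond either end of the range. (iii) For the problem class of [1], we find $\rho_\star$ in closed form and attain it with a delayed ADMM. Only the holder of the regularizer and its neighbors solve subproblems.

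**Notation:** Superscripts index agents and subscripts index time. Matrix entries are written $[A]^{ij}$, $[m]=\{1,\dots,m\}$, and $\mathbf 1$ is the all-ones vector. An $m\times m$ matrix acts blockwise on stacks of $m$ vectors. We write $\mathbf{prox}_{\gamma h}(v)=\arg\min_x\{h(x)+\frac1{2\gamma}\|x-v\|^2\}$. The letters $c,C$, with or without subscripts, denote positive constants. They may depend on the graph, the curvature bounds and the chosen rates, but never on the dimension, the horizon or the instance.

## II. PRELIMINARIES

### A. Problem formulation

The network is a connected undirected graph on $m\ge2$ agents, with hop distances $\tau_{ij}$ and diameter $D$.

*Assumption 1.* Each $f^i$ is twice differentiable and, for given $0<m_f<M_f$,

$$m_fI\preceq\nabla^2f^i(\cdot)\preceq M_fI.\tag{2}$$

*Assumption 2.* Either $g=0$ (the *smooth class*), or $g$ is an arbitrary proper closed convex function known only to a designated agent $l$ (the *composite class*).

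The composite class is that of [1]. Put $\kappa=M_f/m_f$, $L=M_f-m_f$ and $\mu=m\,m_f$. Let $h^i=f^i-\frac{m_f}2\|\cdot\|^2$ and $\beta_i=1/L$. In the composite class, add $g$ to $h^l$ and set $\beta_l=0$. The objective becomes $\sum_ih^i+\frac\mu2\|\cdot\|^2$.

For $\beta_i>0$, a function is convex with a $1/\beta_i$-Lipschitz gradient if and only if it is the Moreau envelope $\min_z\{\psi^i(z)+\frac1{2\beta_i}\|\cdot-z\|^2\}$ of a proper closed convex function $\psi^i$ [21]. For $\beta_i=0$, the envelope means $\psi^i$ itself. Writing $h^i$ in this way, we have

$$u\in\partial h^i(x)\iff u\in\partial\psi^i(x-\beta_iu).\tag{3}$$

The minimizer $x_\star$ is characterized by the existence of multipliers with

$$y^i\in\partial h^i(x_\star),\qquad\sum_iy^i+\mu x_\star=0.\tag{4}$$

To fix the scale, we call an instance *normalized* if $\|y^i\|\le1$ for all $i$. Then $\|x_\star\|\le m/\mu$.

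### B. Protocols

In each round $t=1,2,\dots$, agent $i$ emits a message of $b$ bits and forms an estimate $\hat x^i_t\in\mathbb R^d$. Both are arbitrary measurable functions of its own cost (and of $g$, if $i=l$), of shared randomness, and of the messages emitted by each $j\ne i$ in rounds $s\le t-\tau_{ij}$. Counting bits per link instead changes $b$ by at most a factor $m$, which affects none of our results.

The optimal rate in dimension $d$ is

$$\rho(d,b)=\limsup_{T\to\infty}\Big(\inf_{\text{protocols}}\ \sup_{\text{normalized instances}}\ \max_k\,\mathbb E\|\hat x^k_T-x_\star\|\Big)^{1/T}.$$

### C. Filters and certificates

Fix $\rho\in(0,1)$. A *filter* at $\rho$ is a polynomial $Z(z)=\sum_{n\ge0}Z_nz^n$ with real $m\times m$ coefficients such that $[Z_n]^{ij}=0$ for $n<\tau_{ij}$, $Z(1)=\mathbf 1\mathbf 1^\top/\mu$, and, for some diagonal $\Lambda\succ0$,

$$\Lambda\big(Z(z/\rho)+\mathrm{diag}(\beta)\big)\ \text{has positive definite Hermitian part on }|z|=1.\tag{5}$$

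This is a passivity condition of the kind used in [14]–[16].

A *certificate* at $\rho$ is a nonzero Laurent polynomial $Q(z)=\sum_nR_nz^n$ with real $m\times m$ coefficients $R_{-n}=R_n^\top$ such that $Q\succeq0$ on $|z|=1$, $[R_n]^{ij}=0$ for $|n|>\tau_{ij}$, and

$$\sigma_i:=-\frac1\mu\sum_j[Q(1/\rho)]^{ij}-\beta_i[R_0]^{ii}\ge0\quad\text{for all }i.\tag{6}$$

It is *strict* if $\sigma_i>0$ whenever $[R_0]^{ii}>0$. For each of the two classes, define

$$\rho_\star=\sup\{\rho\in(0,1):\text{a certificate at }\rho\text{ exists}\},\qquad\sup\emptyset=0.$$

**Lemma 1**. (i) At every $\rho\in(\rho_\star,1)$ there is a filter. (ii) At every $\rho\in(0,\rho_\star)$ there is a strict certificate.

*Proof*: See Appendix A.

By the matrix Fejér–Riesz theorem, the existence of a certificate with $\operatorname{tr}R_0=1$ is a semidefinite feasibility problem of order $m(D+1)$. Hence $\rho_\star$ can be found by bisection. We will see that $\rho_\star<1$.

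## III. ALGORITHMIC DESCRIPTION AND IMPLEMENTATION

For $\gamma>-\beta_i$ and $v\in\mathbb R^d$, let $U^i_\gamma(v)$ be the unique $u$ with $u\in\partial\psi^i(v-(\gamma+\beta_i)u)$. For $\gamma>0$ it equals $(v-\mathbf{prox}_{\gamma h^i}(v))/\gamma$, so computing it amounts to solving an ADMM subproblem. By (3) and the monotonicity of $\partial\psi^i$,

$$\big\langle u-y^i,\ v-\gamma u-x_\star-\beta_i(u-y^i)\big\rangle\ge0.\tag{7}$$

Vectors are sent by differential quantization, as in [9]. To send a sequence $w_t$ *at accuracy* $\rho_1^t$, fix a $1$-net, containing $0$, of a ball of radius $C_0$. Set $\hat w_0=0$ and $\hat w_t=\hat w_{t-1}+\rho_1^tn_t$, where $n_t$ is the net point nearest to $(w_t-\hat w_{t-1})/\rho_1^t$. Naming $n_t$ takes $\lceil d\log_2(1+2C_0)\rceil$ bits.

Let $Z$ be a filter. The matrix $Z_0$ is diagonal, and averaging (5) over the circle shows that $[Z_0]^{ii}>-\beta_i$. In round $t$, agent $i$ computes

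$$u^i_t=U^i_{[Z_0]^{ii}}\Big(-\sum_{n\ge1}\sum_j[Z_n]^{ij}\hat u^j_{t-n}\Big),\qquad\hat x^i_t=-\frac1\mu\sum_j\hat u^j_{t-\tau_{ij}},\tag{8}$$

and sends $u^i_t$ at accuracy $\rho_1^t$. Here $\hat u^j_s=0$ for $s\le0$. The zero pattern of $Z$ ensures that all required messages have arrived.

**Lemma 2**. Let $Z$ be a filter at $\rho$ and let $\rho<\rho_1<1$. For a suitable $C_0$, protocol (8) satisfies $\|\hat x^i_t-x_\star\|\le C\rho_1^t$ on every normalized instance.

*Proof*: See Appendix B.

The composite class admits an explicit method. Write $\tau_i=\tau_{il}$, and let $\theta>0$ be the unique solution of

$$\frac1m\sum_{i=1}^m\sinh^2(\theta\tau_i)=\frac1{\kappa-1}.\tag{9}$$

For $i\ne l$, define

$$\mu_i=L\sinh^2(\theta\tau_i),\qquad p_i=L\sinh(\theta\tau_i)\cosh(\theta\tau_i),\qquad\gamma_i=\frac1{p_i+\mu_i},$$

$$e_i=\exp(-2\theta\tau_i),\qquad\omega_i=\frac{2e_i}{1+e_i},\qquad P=\sum_{i\ne l}p_i.$$

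Equation (9) says that $\sum_{i\ne l}\mu_i=\mu$.

---

**Algorithm 1** Delayed ADMM

Set $a^i_t=0$ for $t\le2\tau_i$, and $s^i_0=-\beta_i\nabla h^i(0)$. For $t=1,2,\dots$:

1. Agent $l$, in round $t$, computes and sends $x_t=\mathbf{prox}_{h^l/P}\big(\frac1P\sum_{i\ne l}p_ia^i_t\big)$.
2. Agent $i\ne l$, in round $t+\tau_i$, forms $r^i_t=2x_t-a^i_t$ and $v^i_t=\frac{1+e_i}2r^i_t$.
3. If $\tau_i=1$, it sets $u^i_t=U^i_{\gamma_i}(v^i_t)$.
4. If $\tau_i\ge2$, it sets $w=(1-\omega_i)v^i_t+\omega_is^i_{t-1}$, $\ u^i_t=\nabla h^i(w)$ and $s^i_t=w-\beta_iu^i_t$.
5. It sends $a^i_{t+2\tau_i}=e_ir^i_t-2\gamma_iu^i_t$.

Each agent's estimate is the latest $x_t$ it has, and $0$ before the first one arrives.

---

**Lemma 3**. On normalized instances of the composite class, Algorithm 1 satisfies $\|x_t-x_\star\|\le Ce^{-\theta t}$. If $e^{-\theta}<\rho_1<1$ and the sequences $x_t,a^i_t$ are sent at accuracy $\rho_1^t$, with a suitable $C_0$, then all estimates have error at most $C\rho_1^t$.

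*Proof*: See Appendix C.

*Remark 1*: Algorithm 1 is the Peaceman–Rachford form of consensus ADMM with penalties $p_i$. Agent $i$ receives the share $\mu_i$ of the strong convexity, chosen so that its contraction factor $e_i$ from [12] pays exactly for its round trip. Exchanging reflected variables across a delay is the scattering idea of [22]. Step 4 rests on the inequality behind the triple momentum method [14], [23]. With real-valued messages, the sum in step 1 can be accumulated along a shortest-path tree, so that each link carries one vector in each direction per round.

## IV. CONVERGENCE ANALYSIS

We now show that no protocol with messages of subexponential length does better. Fix $\rho\in(0,\rho_\star)$, a strict certificate $Q$ at $\rho$, a horizon $T\ge1$ and an agent $k$. We first draw a random minimizer, then build costs around it, and finally show that the costs do not reveal it early.

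Let $\delta^i_t\in\mathbb R^d$, for $i\in[m]$ and $t\ge1-D$, be centered and jointly Gaussian, with independent and identically distributed (i.i.d.) coordinate processes and

$$\mathbb E\langle\delta^i_t,\delta^j_s\rangle=\rho^{t+s}[R_{t-s}]^{ij}.\tag{10}$$

Such a family exists because $Q\succeq0$. Put

$$y^i=\sum_t\delta^i_t,\qquad x=-\frac1\mu\sum_iy^i,\qquad q^i=x-\beta_iy^i.\tag{11}$$

For $0\le t\le T$, the *history* of agent $i$ is $H^i_t=(\delta^j_s:j\in[m],\ s\le t-\tau_{ij})$. The final history $H^i_{T+1}$ consists of all $\delta^j_s$ with $s\le T$ together with $y^1,\dots,y^m$. By the triangle inequality,

$$H^j_s\text{ is part of }H^i_t\text{ whenever }s\le t-\tau_{ij}.\tag{12}$$

Let $y^i_t=\mathbb E[y^i\mid H^i_t]$ and $q^i_t=\mathbb E[q^i\mid H^i_t]$. Denote their increments by $\Delta y^i_t$ and $\Delta q^i_t$, for $1\le t\le T+1$.

**Lemma 4**. The pair $(\Delta q^i_t,\Delta y^i_t)$ is centered Gaussian, has i.i.d. coordinates, and is independent of $H^i_{t-1}$. Put $K=(1-\rho)/2$. After multiplying $Q$ by a small constant,

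$$\mathbb E\|y^i_0\|^2\le\frac{K^2}4,\qquad\mathbb E\|\Delta y^i_t\|^2,\ \mathbb E\|\Delta q^i_t\|^2\le\frac{K^2}4\rho^{2t},$$

$$\mathbb E\langle\Delta q^i_t,\Delta y^i_t\rangle\ge\sigma_i\rho^{2t},\qquad\mathbb E\big\|x-\mathbb E[x\mid H^k_T]\big\|^2\ge c_1^2\rho^{2T}.$$

*Proof*: See Appendix D.

Agent $i$ is given a complete $N$-ary tree of depth $T+1$, with $N\ge2$. A node $v$ of depth $|v|=t$ is labeled by a possible value of $H^i_t$. In an *unplanted* tree, the children of each node of depth $t-1$ receive independent labels from the conditional law of $H^i_t$ given the parent's label.

The actual inputs are *planted* trees. Draw independent uniform indices $J^i_t\in[N]$, for $1\le t\le T+1$, which define a path in each tree. Label the path of agent $i$ with the true histories $H^i_0,\dots,H^i_{T+1}$. Generate all other labels by the unplanted rule, independently across agents.

The label of a node $v$ determines values $q_v,y_v$ of $q^i_{|v|},y^i_{|v|}$, and increments $\Delta q_v,\Delta y_v$. At a leaf it also determines $x_v=q_v+\beta_iy_v$. Given $\varepsilon>0$ and an integer $W\ge1$, call a non-leaf node *good* if its strict descendants $v,w$ within $W$ levels satisfy

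$$\|\Delta q_v\|,\|\Delta y_v\|\le K\rho^{|v|},\qquad\langle\Delta q_v,\Delta y_v\rangle\ge\frac{\sigma_i}2\rho^{2|v|},\qquad|\langle\Delta q_v,\Delta y_w\rangle|\le\varepsilon\rho^{|v|+|w|}\ \ (v\ne w).\tag{13}$$

For a node of depth $T$ in the tree of agent $k$, we also require that the points $x_v$ of its children are pairwise at least $c_1\rho^T$ apart.

A leaf is *retained* if all its ancestors are good. For a leaf $v$ with path $v_0,\dots,v_{T+1}=v$, define an offset $\Phi_v$, and from these a convex function:

$$\Phi_v=\sum_{t=1}^{T+1}\langle q_{v_{t-1}},\Delta y_{v_t}\rangle,\qquad\psi^i(z)=\max_{v\text{ retained}}\{\langle y_v,z\rangle-\Phi_v\}.\tag{14}$$

If no leaf is retained, put $\psi^i=0$. Let $h^i$ be the Moreau envelope of $\psi^i$ with parameter $\beta_i$. It depends only on the labeled tree, and not on which path was planted.

**Lemma 5**. There are constants $\varepsilon,W,c_0$, independent of $N$, with the following properties. (i) In an unplanted tree, conditionally on its label, a non-leaf node fails to be good with probability at most $CN^{2W}e^{-c_0d}$. Also $\Pr[\|y^i_0\|>K]\le Ce^{-c_0d}$. (ii) Every retained leaf $v$ satisfies $y_v\in\partial h^i(x_v)$.

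*Proof*: See Appendix E.

*Remark 2*: By (ii), a single convex function is consistent with every retained history, true or false. The offset $\Phi_v$ is a discrete Itô integral. The positive covariation of $q$ and $y$, which comes from (6), makes each leaf the maximizer in (14) at its own point. Maxima of nearly orthogonal affine functions were used for lower bounds in [19], and the passage to a smooth function follows the interpolation method of [11], [20].

**Lemma 6**. Let $0<\eta\le1/(16mD)$, $A=\ln(2^{b+1}N)$ and $N\ge2(A+1)/\eta^4$. Suppose that both probabilities in Lemma 5(i) are at most $\eta$. Consider a deterministic protocol with $b$-bit messages whose inputs are the planted trees. In round $T$, agent $k$ forms a guess $\hat J\in[N]$, for which it may also use $J^k_1,\dots,J^k_T$. Then, with probability at least $(1-9m\eta)^{T+2}$, all of the following hold:

- every non-leaf node on every planted path is good;
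- $\|y^i_0\|\le K$ for all $i$;
- $\hat J\ne J^k_{T+1}$.

*Proof*: See Appendix F.

The proof combines the round-by-round argument for pointer chasing [17] with a one-sided comparison of measures, as in the lower bound for set disjointness [18]. It has to accommodate inputs that are correlated across many agents, and a branching factor $N$ that does not grow with $T$.

**Theorem 1**. Fix a connected graph, constants $0<m_f<M_f$, and either the smooth or the composite class.

(a) For every $\rho\in(\rho_\star,1)$ there is $C$ such that, in every dimension $d$, a deterministic protocol with $b\le Cd$ satisfies $\|\hat x^k_T-x_\star\|\le C\rho^T$ for all $k$, all $T$ and all normalized instances.

(b) For every $\rho\in(0,\rho_\star)$ there is $c>0$ with the following property. Let $d\ge1/c$ and $b\le e^{cd}$. For every randomized protocol, every agent $k$ and every $T\ge1$, there is a normalized instance on which

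$$\Pr\big[\|\hat x^k_T-x_\star\|\ge c\rho^T\big]\ge\exp\big(-Te^{-cd}\big).\tag{15}$$

(c) As $d\to\infty$ with $b=b(d)$,

$$\rho(d,b)\to\begin{cases}1&\text{if }b/d\to0,\\ \rho_\star&\text{if }b/d\to\infty\text{ and }(\log b)/d\to0,\\ 0&\text{if }(\log b)/d\to\infty.\end{cases}$$

*Proof:* (a) Take a filter at a rate between $\rho_\star$ and $\rho$, and apply Lemma 2.

(b) Put $c_2=c_0/(4W)$, $N=\lceil e^{c_2d}\rceil$ and $\eta=e^{-c_2d/10}$. If $b\le e^{c_2d/2}$ and $d$ exceeds a constant, all hypotheses of Lemma 6 hold. These choices do not depend on $T$.

To meet Assumption 1, replace each $h^i$ with $\beta_i>0$ by

$$\bar h^i(z)=\mathbb E\,h^i(z+r\xi),\qquad\xi\sim\mathcal N(0,I/d),\quad r=c_3\rho^T.$$

This function is $C^\infty$, its Hessian lies between $0$ and $LI$, and $\|\nabla\bar h^i-\nabla h^i\|\le Lr$ everywhere. Set $f^i=\bar h^i+\frac{m_f}2\|\cdot\|^2$. In the composite class, set $f^l=\frac{m_f}2\|\cdot\|^2$ and $g=\psi^l$.

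Fix the shared randomness and run the protocol on this random instance. Among the children of the planted node of depth $T$ in the tree of agent $k$, let $\hat J$ index the one whose point $x_v$ is nearest to $\hat x^k_T$. Consider the event of Lemma 6.

On this event all planted leaves are retained. Lemma 5(ii) gives $y^i\in\partial h^i(x)$ for all $i$. By (4) and (11), $x$ is the minimizer before smoothing. By (13), $\|y^i\|\le K\sum_{t\ge0}\rho^t=\frac12$. Since the guess is wrong and the children are separated,

$$\|\hat x^k_T-x\|\ge\tfrac12c_1\rho^T.$$

By strong convexity, smoothing moves the minimizer by at most $mLr/\mu$. It therefore moves the multiplier of each smooth agent by at most $Cr$, and the same follows for $y^l$ from (4). For a small constant $c_3$, the smoothed instance is thus normalized and $\|\hat x^k_T-x_\star\|\ge c_1\rho^T/4$.

The event has probability at least

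$$(1-9m\eta)^{T+2}\ge e^{-54m\eta T}\ge\exp(-Te^{-cd})$$

for small $c$ and $d\ge1/c$. The law of the instance does not depend on the shared randomness. By Fubini's theorem, some normalized instance satisfies (15).

(c) By (15), $\rho(d,b)\ge\rho\exp(-e^{-cd})$ under the hypotheses of (b). Together with (a), this proves the middle case.

For the first case, let $h^j=\langle y,\cdot\rangle$ for one agent $j\ne k$, with $y$ uniform in the unit ball, and let the other $h^i$ vanish. Then $x_\star=-y/\mu$. For fixed shared randomness, $\hat x^k_T$ takes at most $2^{mbT}$ values. By comparing volumes, the error is at least $2^{-(mbT+1)/d}/\mu$ with probability at least $\frac12$. Hence $\rho(d,b)\ge2^{-mb/d}$. The estimate $0$ shows that $\rho(d,b)\le1$.

For the last case, fix a small $\epsilon>0$ and use $l$ as a leader (any agent, in the smooth class). Suppose that all agents know $x_\star$ and the multipliers $y^i$, $i\ne l$, to accuracy $R$. Each $i\ne l$ sends its gradient, to accuracy $\epsilon R$, at every point of an $\epsilon R$-net of the known ball containing $x_\star$. These gradients lie within $(1+2L)R$ of a known vector, so $e^{C_\epsilon d}$ bits suffice.

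The leader now knows $\sum_{i\ne l}\nabla h^i$ on the ball to accuracy $m(1+L)\epsilon R$. It picks a point of the ball at which this approximation satisfies (4) to that accuracy. Such a point exists, since $x_\star$ is one. By strong convexity, any such point is within $2m(1+L)\epsilon R/\mu$ of $x_\star$. The leader announces the nearest net point, at which the gradients are already public. Thus $2D$ rounds replace $R$ by $C\epsilon R$, with $C$ independent of $\epsilon$. Therefore $\rho(d,b)\le(C\epsilon)^{1/(2D)}$ once $b\ge e^{C_\epsilon d}$. ∎

**Theorem 2**. For the composite class on any connected graph, $\rho_\star=e^{-\theta}$, where $\theta$ solves (9). For the smooth class, $\rho_\star\le e^{-\theta}$ for every choice of $l$.

*Proof:* Let $w_i=\sinh(\theta\tau_i)$ for $i\ne l$ and $w_l=-\sum_{i\ne l}w_i\cosh(\theta\tau_i)$. Define

$$[Q(z)]^{ij}=\tfrac12w_iw_j\big(z^{\tau_i-\tau_j}+z^{\tau_j-\tau_i}\big).$$

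On the unit circle this is a sum of two positive semidefinite matrices of rank one. The degree condition holds because $|\tau_i-\tau_j|\le\tau_{ij}$. We have $\sum_jw_j\cosh(\theta\tau_j)=0$ and, by (9), $\sum_jw_j\sinh(\theta\tau_j)=\mu/L$. Hence

$$\sum_j[Q(e^\theta)]^{ij}=w_i\sum_jw_j\cosh\big(\theta(\tau_i-\tau_j)\big)=-\frac\mu Lw_i\sinh(\theta\tau_i).$$

Thus $\sigma_i=0$ for every $i$, including $i=l$, where $\tau_l=\beta_l=0$. So $\rho_\star\ge e^{-\theta}$.

If the inequality were strict, we could choose $e^{-\theta}<\rho_1<\rho<\rho_\star$. Lemma 3 gives a deterministic protocol with $O(d)$ bits and error at most $C\rho_1^T$. For large $d$ and $T$, this contradicts Theorem 1(b).

Finally, decreasing $\beta_l$ preserves (6). Every certificate for the smooth class is therefore one for the composite class. ∎

*Remark 3*: In high dimension, neither quasi-Newton updates nor the exchange of Hessians can improve the worst-case rate under Assumptions 1–2. This does not exclude gains on particular data, such as those reported in [1], or local superlinear convergence. The hard instance depends on $T$. Its Hessians are Lipschitz with constant at most $L\sqrt d/r=C\sqrt d\,\rho^{-T}$, by the total variation bound for shifted Gaussians. If the class is restricted to $L_2$-Lipschitz Hessians, (15) therefore remains valid as long as $\rho^T\ge C\sqrt d/L_2$. We have not optimized $c$, and we do not determine the exact rate in the boundary regimes $b=\Theta(d)$ and $\log b=\Theta(d)$.

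## V. EXAMPLES

The values below follow analytically from Theorems 1 and 2. They refer to the middle regime of Theorem 1(c).

*Placement of the regularizer.* Let $\bar\tau=(\frac1m\sum_i\tau_i^2)^{1/2}$. Equation (9) gives $\theta\le1/(\bar\tau\sqrt{\kappa-1})$, with asymptotic equality as $\kappa\to\infty$. For ill-conditioned problems, the best holder of $g$ thus minimizes the mean squared distance to the agents. On a long path, moving $g$ from an end to the middle halves the number of rounds per digit.

*Expanders.* In a graph of bounded degree, $\bar\tau$ is at least of order $\log m$. A privately held regularizer therefore forces order $\sqrt{\kappa-1}\log m$ rounds per digit, even when the spectral gap is constant. On such graphs $O(\sqrt\kappa)$ rounds suffice for $g=0$ [3], [4].

*Complete graph.* For the smooth class, let $\Pi=\mathbf 1\mathbf 1^\top/m$ and

$$Q(z)=\tfrac m{m-1}(2+z+z^{-1})(I-\Pi)+m(2-z-z^{-1})\Pi.$$

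Its diagonal entries equal $4$, and $\sigma_i=(1-\rho)^2/(\rho m_f)-4/L$. So it is a certificate at $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Conversely, run Algorithm 1 with an additional fictitious agent $l$ that has $h^l=0$ and is simulated by everyone. Take $\tau_i=\frac12$ and $\sinh^2(\theta/2)=1/(\kappa-1)$, and use step 3 at all agents. Each iteration takes one round. Appendix C applies unchanged, since for step 3 it needs only that $2\tau_i$ is a positive integer and $\sum_i\mu_i=\mu$. Arguing as in Theorem 2 gives

$$\rho_\star=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

## REFERENCES

[1] Y. Li, Y. Gong, N. M. Freris, P. Voulgaris, and D. Stipanović, "BFGS-ADMM for large-scale distributed optimization," arXiv:2109.14804, 2021.

[2] Y. Li, P. G. Voulgaris, D. M. Stipanović, and N. M. Freris, "Communication efficient curvature aided primal-dual algorithms for decentralized optimization," arXiv:2204.06380, 2022.

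[3] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[4] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," *NeurIPS*, 2020.

[5] S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed, "Decentralized proximal gradient algorithms with linear convergence rates," arXiv:1909.06479, 2019.

[6] M. Eisen, A. Mokhtari, and A. Ribeiro, "Decentralized quasi-Newton methods," *IEEE Trans. Signal Process.*, 2017.

[7] W. Hu, P. Xie, Y.-X. Yuan, and L. Zhang, "Distributed gradient-regularized Newton method: Scheduled consensus and $O(\epsilon^{-1})$ global iteration complexity," arXiv:2605.19396, 2026.

[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

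[9] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[10] J. H. Korhonen and D. Alistarh, "Towards tight communication lower bounds for distributed optimisation," *NeurIPS*, 2021.

[11] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," arXiv:2101.09740, 2021.

[12] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, 2017.

[13] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

[14] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[15] C. Scherer and C. Ebenbauer, "Convex synthesis of accelerated gradient algorithms," *SIAM J. Control Optim.*, 2021.

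[16] J. Miller, C. Scherer, F. Jakob, and A. Iannelli, "Structure, analysis, and synthesis of first-order algorithms," arXiv:2603.24795, 2026.

[17] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[18] A. A. Razborov, "On the distributional complexity of disjointness," *Theoret. Comput. Sci.*, 1992.

[19] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[20] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

[21] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[22] R. J. Anderson and M. W. Spong, "Bilateral control of teleoperators with time delay," *IEEE Trans. Autom. Control*, 1989.

[23] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Syst. Lett.*, 2018.

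## APPENDIX

### A. Proof of Lemma 1

Call a sequence of real matrices $\Gamma_n=\Gamma_{-n}^\top$ *admissible at* $\rho$ if its block Toeplitz matrices are positive semidefinite and, for some matrix $Y$,

$$[\Gamma_n]^{ij}=[Y]^{ij}\rho^n\quad\text{for all }n\ge\tau_{ij}.$$

For such a sequence, $Q(z)=(1-\rho z)(1-\rho/z)\sum_n\Gamma_nz^n$ is positive semidefinite on the circle. Its coefficients $R_n=(1+\rho^2)\Gamma_n-\rho\Gamma_{n-1}-\rho\Gamma_{n+1}$ satisfy the degree condition.

Conversely, every $Q$ with these two properties arises from the admissible sequence $\Gamma_n=\sum_sR_s\rho^{|n-s|}/(1-\rho^2)$. This formula shows that $Y=Q(1/\rho)/(1-\rho^2)$. Hence

$$[R_0]^{ii}=(1-\rho^2)[Y]^{ii},\qquad\sigma_i=-(1-\rho^2)\Big(\frac1\mu\sum_j[Y]^{ij}+\beta_i[Y]^{ii}\Big).\tag{16}$$

(i) Let $\mathcal K$ be the convex cone of real matrix polynomials $F=\sum_nF_nz^n$ such that $[F_n]^{ij}=0$ for $n<\tau_{ij}$ and

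$$F(\rho)=\Lambda\big(\mathbf 1\mathbf 1^\top/\mu+\mathrm{diag}(\beta)\big)\quad\text{for some diagonal }\Lambda\succeq0.$$

Suppose that some $F\in\mathcal K$ has $F+F^*\succ0$ on the circle. Poisson's formula gives $F(\rho)+F(\rho)^\top\succ0$, so $\Lambda\succ0$. Then $Z(z)=\Lambda^{-1}F(\rho z)-\mathrm{diag}(\beta)$ is a filter.

Otherwise, consider the space of Laurent polynomials with real coefficients that are Hermitian on the circle, with the supremum norm. The cone $\{F+F^*:F\in\mathcal K\}$ misses the open convex cone of positive definite elements. By the Hahn–Banach theorem, there is a linear functional $\mathcal L$ that is nonpositive on the first cone, is nonnegative on positive semidefinite elements, and has $\mathcal L(I)>0$.

With $E_{ij}$ the matrix units, put $[\Gamma_n]^{ij}=\frac12\mathcal L(E_{ij}z^n+E_{ji}z^{-n})$. For any vector polynomial $a(z)=\sum_ta_tz^t$ with real coefficients,

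$$\sum_{t,s}a_t^\top\Gamma_{t-s}a_s=\mathcal L(aa^*)\ge0.$$

Also $\operatorname{tr}\Gamma_0=\mathcal L(I)>0$. For $n\ge\tau_{ij}$, both polynomials $\pm E_{ij}z^n(z-\rho)$ lie in $\mathcal K$, so $[\Gamma_{n+1}]^{ij}=\rho[\Gamma_n]^{ij}$. Thus $\Gamma$ is admissible, and on $\mathcal K$

$$\mathcal L(F+F^*)=2\sum_{i,j}[Y]^{ij}[F(\rho)]^{ij}.$$

Choosing $F\in\mathcal K$ with $\Lambda=E_{ii}$ and using (16) gives $\sigma_i\ge0$. We have obtained a certificate at $\rho$, which is impossible for $\rho>\rho_\star$.

(ii) Take a certificate at some $\rho_1>\rho$, with admissible sequence $\Gamma$ and matrix $Y$. Let $s=\rho/\rho_1$ and $a=(1-s)/(1+s)$. Let $G$ be the diagonal part of $\Gamma_0$, which is also that of $Y$. For small $\epsilon\in(0,1)$, put

$$\Gamma'_n=s^{|n|}\Gamma_n+a\,1_{\{n=0\}}(G-\Gamma_0)-\epsilon\rho^{|n|}G.$$

The Poisson kernel of radius $s$ is at least $a$, so $\sum_ns^{|n|}\Gamma_nz^n\succeq a\Gamma_0$ on the circle. Hence

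$$\sum_n\Gamma'_nz^n\succeq\Big(a-\epsilon\frac{1+\rho}{1-\rho}\Big)G\succeq0.$$

The matrix $G-\Gamma_0$ has zero diagonal, and $\tau_{ij}\ge1$ off the diagonal. So $\Gamma'$ is nonzero and admissible at $\rho$, with $Y'=Y-\epsilon G$. By (16), the associated certificate is strict. ∎

### B. Proof of Lemma 2

We first record a property of the quantizer. Suppose that $\|w_\star\|\le C_1$, that $\|w_s-w_\star\|\le C_1\rho_1^s$ for $s\le t$, and that $\|\hat w_s-w_s\|\le\rho_1^s$ for $s<t$. Then $\|w_t-\hat w_{t-1}\|\le(2C_1+1)\rho_1^{t-1}$. With $C_0=(2C_1+1)/\rho_1$, the accuracy bound therefore holds at time $t$ too. By induction, it suffices to bound each vector to be sent assuming that all earlier transmissions were accurate, with a constant $C_1$ independent of $C_0$.

Stack the agents' vectors. Put $\tilde u_t=u_t-y$ for $t\ge1$ and $\tilde u_t=0$ otherwise. By (4), every block of $-Z(1)y$ equals $x_\star$. Applying (7) to (8) and weighting by $\Lambda$ gives

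$$\Big\langle\Lambda\tilde u_t,\ \sum_{n\ge0}Z_n\tilde u_{t-n}+\mathrm{diag}(\beta)\tilde u_t\Big\rangle\le\langle\Lambda\tilde u_t,\zeta_t\rangle,$$

where

$$\zeta_t=\sum_{n\ge t}Z_ny-\sum_{n=1}^{t-1}Z_n(\hat u_{t-n}-u_{t-n}).$$

Since $Z$ is a polynomial, $\|\zeta_t\|\le C\rho_1^t$.

Multiply by $\rho^{-2t}$ and sum over $t\le T$. Write $S^2=\sum_{t\le T}\rho^{-2t}\|\tilde u_t\|^2$. By (5) and Parseval's identity for the truncated sequence $\rho^{-t}\tilde u_t$, the left side is at least $cS^2$. The right side is at most $CS(\rho_1/\rho)^T$. Hence $\|\tilde u_T\|\le C_1\rho_1^T$. The bound on the estimates follows from (4) and (8). ∎

### C. Proof of Lemma 3

Let $\rho=e^{-\theta}$. Tildes denote deviations from the fixed point, which is given by $x=x_\star$ and

$$u^i=y^i,\quad a^i=x_\star-\frac{y^i+\mu_ix_\star}{p_i},\quad r^i=x_\star+\frac{y^i+\mu_ix_\star}{p_i},\quad v^i=x_\star+\gamma_iy^i,\quad s^i=x_\star-\beta_iy^i.$$

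These values satisfy step 1 because $\sum_{i\ne l}p_i(a^i-x_\star)=y^l$. They satisfy the other steps because

$$p_i\gamma_i=\tfrac{1+e_i}2,\qquad\omega_i(\gamma_i+\beta_i)=\gamma_i.$$

Monotonicity of $\partial h^l$ gives $\langle\tilde x_t,\sum_ip_i(\tilde a^i_t-\tilde x_t)\rangle\ge0$. Consequently,

$$\sum_ip_i\|\tilde r^i_t\|^2\le\sum_ip_i\|\tilde a^i_t\|^2,\qquad P\|\tilde x_t\|^2\le\sum_ip_i\|\tilde a^i_t\|^2.\tag{17}$$

Fix $i\ne l$ and omit the superscript. Expanding step 5 gives

$$e_i^2\|\tilde r_t\|^2-\|\tilde a_{t+2\tau_i}\|^2=4\gamma_i\omega_iG_t,\qquad G_t:=\langle\tilde u_t,\tilde v_t-(\gamma_i+\beta_i)\tilde u_t\rangle.\tag{18}$$

We claim that $\sum_{t\le T}\rho^{-2t}G_t\ge-C$ for all $T$. For step 3, $G_t\ge0$ by (7).

For step 4, (3) gives $u_t\in\partial\psi^i(s_t)$, and the update gives $(1-\omega_i)G_t=\langle\tilde u_t,\tilde s_t-\omega_i\tilde s_{t-1}\rangle$. Let

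$$B_t=\psi^i(s_t)-\psi^i(x_\star-\beta_iy^i)-\langle y^i,\tilde s_t\rangle\ge0.$$

Convexity gives $\langle\tilde u_t,\tilde s_t\rangle\ge B_t$ and $\langle\tilde u_t,s_t-s_{t-1}\rangle\ge B_t-B_{t-1}$. Thus $(1-\omega_i)G_t\ge B_t-\omega_iB_{t-1}$. Since $\tau_i\ge2$,

$$\omega_i\le\frac{2\rho^4}{1+\rho^4}\le\rho^2.$$

The weighted sum therefore telescopes to at least $-B_0/(1-\omega_i)$. With $u_0=\nabla h^i(0)$, we have $B_0\le\langle\tilde u_0,\tilde s_0\rangle\le L\|x_\star\|^2/4$. This proves the claim.

Write $|a|_T^2=\sum_{i\ne l}\sum_{t=1}^Tp_i\rho^{-2t}\|\tilde a^i_t\|^2$, and similarly for $r$. The claim and (18), followed by (17), give

$$|a|_T^2\le C+|r|_{T-1}^2\le C+|a|_{T-1}^2.\tag{19}$$

Hence $\sum_ip_i\|\tilde a^i_T\|^2\le C\rho^{2T}$, and (17) gives the first assertion.

In the quantized version, step 1 uses $\hat a^i_t$, and step 2 uses $\hat a^i_t$ and the quantized $x_t$. The first inequality in (19) is unchanged. By (17) and the triangle inequality, accuracy of the earlier transmissions gives $|r|_{T-1}\le|a|_{T-1}+C(\rho_1/\rho)^T$. Therefore $|a|_T\le|a|_{T-1}+C(\rho_1/\rho)^T$, and summing gives $|a|_T\le C(\rho_1/\rho)^T$. So $\|\tilde a^i_T\|\le C_1\rho_1^T$, and then (17) bounds $\tilde x_T$ in the same way. The induction of Appendix B completes the proof. ∎

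### D. Proof of Lemma 4

Conditional expectations in a Gaussian family are linear and here act coordinate by coordinate. This gives the first statement.

By (10), $\delta^i_s$ is independent of $H^i_t$ whenever $s>t$ and $t\le T$. Hence $\Delta y^i_t=\delta^i_t$ for $t\le T$, and $\Delta y^i_{T+1}=\sum_{s>T}\delta^i_s$. The history $H^i_{t-1}$ contains every $\delta^j_s$ with $s\le t-1-D$. So both increments have second moment at most $C\rho^{2t}$, and rescaling $Q$ gives the stated upper bounds.

For $s\ge1$, (10) gives $\mathbb E\langle\delta^i_s,y^j\rangle=\rho^{2s}[Q(1/\rho)]^{ij}$, because all indices from $s-D$ onward occur in (11). Since $[Q]^{ii}=[R_0]^{ii}$ is constant,

$$\mathbb E\langle q^i,\delta^i_s\rangle=\sigma_i\rho^{2s}.$$

Orthogonality of martingale increments now yields $\mathbb E\langle\Delta q^i_t,\Delta y^i_t\rangle=\mathbb E\langle q^i,\Delta y^i_t\rangle\ge\sigma_i\rho^{2t}$.

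Finally, choose $i$ with $[R_0]^{ii}>0$, so that $\sigma_i>0$, and let $s=T+D+1$. Then $\delta^i_s$ is independent of $H^k_T$, and $\mathbb E\langle x,\delta^i_s\rangle\ge\sigma_i\rho^{2s}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big\|x-\mathbb E[x\mid H^k_T]\big\|^2\ge\sigma_i^2\rho^{2s}/[R_0]^{ii}.\qquad∎$$

### E. Proof of Lemma 5

Let $\sigma$ be the smallest positive $\sigma_i$. Put $\varepsilon=\sigma(1-\rho)^2/8$, and choose $W$ with $2K^2\rho^W\le\varepsilon$. If $\sigma_i=0$, strictness gives $[R_0]^{ii}=0$. Then all $y_v$ vanish and $h^i=0$, so (ii) and the conditions in (13) that involve $\Delta y$ are trivial.

(i) Given the label of a node, the increment pairs at its strict descendants are independent, with the laws described in Lemma 4. Every nontrivial condition for goodness concerns an inner product of two jointly Gaussian vectors with i.i.d. coordinates. By Lemma 4, it can fail only if that inner product deviates from its mean by a fixed fraction of the product of the two root-mean-square norms. By Bernstein's inequality this has probability at most $2e^{-c_0d}$. There are at most $CN^{2W}$ conditions. The same estimate applies to $\|y^i_0\|^2$.

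(ii) Let $v\ne v'$ be retained leaves whose last common ancestor has depth $t$. Index quantities along the two paths by depth, with primes for $v'$. From (14),

$$\Phi_{v'}-\Phi_v-\langle q_v,y_{v'}-y_v\rangle=\sum_{s>t}\langle q_v-q_{s-1},\Delta y_s\rangle+\sum_{s>t}\langle q'_{s-1}-q_v,\Delta y'_s\rangle.$$

Expanded in increments, the right side is

$$\sum_{s>t}\langle\Delta q_s,\Delta y_s\rangle+\sum_{n>s>t}\langle\Delta q_n,\Delta y_s\rangle+\sum_{s>n>t}\langle\Delta q'_n,\Delta y'_s\rangle-\sum_{n,s>t}\langle\Delta q_n,\Delta y'_s\rangle.$$

By (13), the first sum is at least $\frac\sigma2\rho^{2t+2}$. In the other three sums, each pair $(n,s)$ occurs at most twice, and each term involves two distinct nodes. If $n,s\le t+W$, the term is at most $\varepsilon\rho^{n+s}$ in absolute value, because the common ancestor is good. Otherwise it is at most $K^2\rho^{n+s}$, because all ancestors of both leaves are good. The total is therefore at least

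$$\rho^{2t+2}\Big(\frac\sigma2-\frac{2\varepsilon+4K^2\rho^W}{(1-\rho)^2}\Big)\ge0.$$

Thus $v$ attains the maximum in (14) at $z=q_v$, so $y_v\in\partial\psi^i(q_v)$. By (3), $y_v\in\partial h^i(x_v)$. ∎

### F. Proof of Lemma 6

We compare the real execution with an ideal one, in which no message depends on planted labels that its sender has not yet reached.

*Step 1: the two laws.* For $0\le t\le T$, let the extended message $M^i_t$ consist of the protocol's message (empty for $t=0$), a bit stating whether the planted node of depth $t$ is good, and, if $(i,t)=(k,T)$, the guess. It takes at most $e^A$ values. It is a function of the tree of agent $i$, of $J^i_1,\dots,J^i_t$, and of the messages received by round $t$.

Fix all histories $H$, all indices $J$, and a transcript $M$. Let $P^i_t$ be the law of a tree in which $H^i_0,\dots,H^i_t$ are planted along $J^i_1,\dots,J^i_t$ and all other labels follow the unplanted rule. Let $S^i_t$ be the set of trees that produce $M^i_0,\dots,M^i_t$ when fed the incoming messages of $M$. Let $S^i_{-1}$ be the set of all trees.

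Given $(H,J)$, the trees are independent, so the real probability of $M$ is $\prod_iP^i_{T+1}(S^i_T)$.

In the *ideal law*, $(H,J)$ has the same distribution. The messages are then drawn in time order, using fresh randomness, with $M^i_t$ having probability $P^i_t(S^i_t)/P^i_t(S^i_{t-1})$. A default message is used if the denominator vanishes. When no denominator vanishes, the ratio of the real probability to the ideal one is

$$\prod_i\prod_{t=1}^{T+1}\chi^i_t,\qquad\chi^i_t=\frac{P^i_t(S^i_{t-1})}{P^i_{t-1}(S^i_{t-1})}.\tag{20}$$

Let $\mathcal V^i_t$ be the $\sigma$-field generated by all $H^j_s,J^j_s,M^j_s$ with $s\le t-\tau_{ij}$. By (12) and the triangle inequality, the ideal messages in this list are generated from $H^i_t$, the listed indices, and independent randomness. This gives the key property of the ideal law:

(P) Given $\mathcal V^i_{t-1}$, the index $J^i_t$ is uniform and, independently of it, $H^i_t$ has its conditional law given $H^i_{t-1}$.

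*Step 2: information about the current subtree.* Consider the subtree rooted at the planted node of depth $t$. Let $I^i_t$ be the Kullback–Leibler divergence of its law under $P^i_t(\cdot\mid S^i_{t-1})$ from its law under $P^i_t$. Define $\bar I^i_t$ in the same way with $S^i_t$. Then $I^i_0=0$.

The average of $\bar I^i_t$ over the ideal draw of $M^i_t$ equals $I^i_t$ plus the mutual information between the subtree and $M^i_t$. Hence

$$\mathbb E_{M^i_t}\big[\bar I^i_t\big]\le I^i_t+A.\tag{21}$$

Under $P^i_{t-1}$, the $N$ labeled subtrees rooted at the children of the current planted node are independent. After conditioning on $S^i_{t-1}$, their divergences from their unconditioned laws therefore sum to at most $\bar I^i_{t-1}$.

The law $P^i_t$ is $P^i_{t-1}$ conditioned on child $J^i_t$ having the label $H^i_t$. By Bayes' rule, $\chi^i_t$ is the density of that child's label under $P^i_{t-1}(\cdot\mid S^i_{t-1})$ relative to $P^i_{t-1}$. Given this label, the divergence of the subtree is $I^i_t$. The chain rule and (P) now give $\mathbb E[\chi^i_t\mid\mathcal V^i_{t-1}]=1$ and

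$$\mathbb E\big[(\chi^i_t\ln\chi^i_t-\chi^i_t+1)+\chi^i_tI^i_t\ \big|\ \mathcal V^i_{t-1}\big]\le\frac{\bar I^i_{t-1}}N.\tag{22}$$

*Step 3: one step rarely fails.* Say that agent $i$ *fails at step* $t\in\{0,\dots,T+1\}$ if one of the following occurs.

1. $t\ge1$, and $\chi^i_t<1-\eta$ or $I^i_t>\eta^2$.
2. $t\le T$, and $M^i_t$ reports a node that is not good or $\bar I^i_t>(A+1)/\eta$.
3. $t=0$ and $\|y^i_0\|>K$.
4. $(i,t)=(k,T+1)$ and $\hat J=J^k_{T+1}$.

Work under the ideal law, conditionally on $\mathcal V^i_{t-1}$ (trivial for $t=0$), and suppose that agent $i$ has not failed earlier.

The integrand in (22) is nonnegative, and it is at least $\eta^2/2$ on event 1. So event 1 has probability at most $2(A+1)/(N\eta^3)\le\eta$.

If event 1 does not occur, then $I^i_t\le\eta^2$. Goodness depends only on the subtree, so by Pinsker's inequality a node that is not good is reported with probability at most $2\eta$. By (21) and Markov's inequality, $\bar I^i_t>(A+1)/\eta$ has probability at most $\eta$.

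Event 3 has probability at most $\eta$ by hypothesis. Event 4 has probability $1/N\le\eta$ by (P). Adding the events that apply to a given $t$, the conditional probability of failure is at most $4\eta$.

*Step 4: all steps succeed.* Let $\mathcal E_t$ be the event that no agent fails at any step up to $t$. Let $\pi_t$ be its ideal probability, with $\pi_t=1$ for $t<0$. For every $i$, both $\mathcal E_{t-1-D}$ and the event that $i$ has not failed before step $t$ belong to $\mathcal V^i_{t-1}$, and both contain $\mathcal E_{t-1}$. Step 3 therefore gives

$$\pi_{t-1}-\pi_t\le4m\eta\,\pi_{t-1-D}.$$

We claim that $\pi_t\ge(1-8m\eta)\pi_{t-1}$. If this holds at all earlier steps, then $\pi_{t-1-D}\le2\pi_{t-1}$, because $(1-8m\eta)^D\ge\frac12$. The displayed inequality then gives the claim at step $t$. Hence $\pi_{T+1}\ge(1-8m\eta)^{T+2}$.

On $\mathcal E_{T+1}$, the ratio (20) is at least $(1-\eta)^{m(T+1)}$. The real probability of $\mathcal E_{T+1}$ is thus at least

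$$(1-m\eta)^{T+2}(1-8m\eta)^{T+2}\ge(1-9m\eta)^{T+2}.$$

Under the real law the reported bits are truthful, so $\mathcal E_{T+1}$ implies the three conclusions of the lemma. ∎
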